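# Estimation of Evolutionary Spectra below the Uncertainty Limit: The Minimax Rate for Factorized Amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary spectrum with characteristic time $\tau$ and frequency scalelength $\lambda$ is usually regarded as meaningful only when $\tau\lambda\gg1$. We show that, for a class of Gaussian processes, it is also asymptotically unique and estimable from one record when $\tau\lambda\ll1$. The amplitude is assumed to be the inner product of a bounded Lipschitz function of time and a bounded Lipschitz function of frequency, with no restriction on the rank. The factors must be free of hidden periodicities and coarse trends, the spectrum must be bounded below, and the depth of modulation is restricted. For a record of length $n$ and $\tau\lambda\le1$, the minimax integrated squared error of the log-spectrum is of exact order

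$$\Big(\tau\lambda+\frac1\tau+\frac1{n\lambda}\Big)^{1/2}.$$

This rate is attained by convex optimization, without knowledge of $\tau$ or $\lambda$. Uniformly consistent estimation over the class is possible if and only if $\tau\to\infty$, $n\lambda\to\infty$ and $|\ln\tau\lambda|\to\infty$. As $\tau\lambda\to0$, quadratic estimates and smoothed log-spectrograms with nonrandom tapers and kernels of bounded total weight are not uniformly consistent.

## I. Introduction

In this article, we ask whether an evolutionary spectrum can be recovered when it varies on time-frequency cells of area much less than one. Priestley (1965, 1966) argued that high resolution in time excludes high resolution in frequency. Riedel (1993) quantified this tradeoff for the smoothed log-spectrogram. In his analysis the expected loss is a negative power of the cell area, $\tau\lambda$, and the uncertainty principle limits the resolution. He closed with two suggestions: to represent the log-spectrum as a sum of products of a function of time and a function of frequency, and to combine information from different resolutions.

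Two obstacles appear when $\tau\lambda\ll1$. First, the spectrum has more cells than the record has data points. Second, one covariance is generated by many amplitudes, so the spectrum need not be determined even by the law of the process (see Loynes (1968)).

The existing theory avoids both obstacles by assuming slow variation. Dahlhaus (1996) proved that the spectrum is asymptotically unique under local stationarity. In that setting, Neumann & von Sachs (1997) constructed adaptive wavelet estimates, and Butucea, Meister & Rohde (2024) proved asymptotic equivalence with bivariate white noise. In signal processing, the corresponding assumption is that the process is underspread (Matz & Hlawatsch (2006), Jung, Tauböck & Hlawatsch (2013)). The recent treatment of Johnson, Chatziioannou & Rosati (2026) also takes the measurable quantity to be the spectrum averaged over the band of a short filter.

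Some other structures can be handled. For a single modulated stationary series, the problem separates into two one-dimensional problems (Parzen (1963), Priestley (1965)). Lii & Rosenblatt (2002) and Olhede (2011) estimate second moments which are concentrated on lines or on sparse sets in a transform domain. We know of no earlier uniqueness theorem or minimax rate for Priestley's spectrum, with amplitudes of unrestricted rank, in the limit $\tau\lambda\to0$.

We show that product structure, together with the absence of periodicities and a limit on the modulation depth, removes both obstacles. The reason is a second asymptotic regime. When $\tau\lambda\gg1$, the expectation of the untapered distribution of Rihaczek (1968) is close to $|A|^2$, where $A$ is the amplitude. When $\tau\lambda\ll1$, it is

$$A(f,t)\,\overline{m(f)}+d(t)+\text{interference},$$

where $m$ is the time average of $A$. The interference need not be small, but it is nearly orthogonal to every product of a function of time and a function of frequency. We remove it by a projection, and then recover $|A|^2$ from the first two terms. At $\tau\lambda\sim1$ neither limit applies, and two amplitudes in our class can generate the same process while their spectra remain a fixed distance apart.

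Several of our tools come from other subjects. Least squares over bounded factorizations is due to Srebro & Shraibman (2005), and Cai & Zhou (2016) obtained square-root minimax rates for it in matrix completion. We control the noise with Grothendieck's inequality, as do Srebro & Shraibman and Guédon & Vershynin (2016). Our interference bound is a weighted form of the double large sieve of Bombieri & Iwaniec (1986), proved by the method of Gallagher (1967). The form of the limit is suggested by the asymptotic freeness of random time and frequency multipliers (Tulino et al. (2010)), although we do not use that result.

Section II defines the class and states the theorems. Section III evaluates the bias and the fluctuation of the Rihaczek distribution. Section IV constructs the data-based estimate, and Section V proves the lower bounds. Section VI discusses the limits of the results. The appendix shows that random factors satisfy our aperiodicity condition.

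## II. Factorized Amplitudes and Their Expected Loss

Let $e(y)=e^{2\pi iy}$. Frequencies are taken modulo one, and $\int$ denotes integration over $|f|\le1/2$. We observe

$$x_t=\int A(f,t)\,e(ft)\,dZ(f),\qquad t=0,\dots,n-1, \tag{2.1}$$

where $\xi_t=\int e(ft)\,dZ(f)$ is real standard Gaussian white noise and $A(-f,t)=\overline{A(f,t)}$. The evolutionary spectrum is $S=|A|^2$, and $\theta=\ln S$.

We write $\langle g\rangle=n^{-1}\sum_tg(t)$ for the time average, and

$$(F,G)=\Big\langle\int F\overline G\,df\Big\rangle,\qquad \|F\|^2=(F,F).$$

For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. The scales satisfy $1\le\tau\le n$ and $1/n\le\lambda\le1$. We set

$$J=\frac n\tau,\qquad K=\frac1\lambda,\qquad s=\tau\lambda=\frac n{JK},\qquad \varepsilon=\max\Big\{s,\frac1\tau,\frac1{n\lambda}\Big\}.$$

Thus the spectrum has $J$ cells in time and $K$ cells in frequency.

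Fix $M\ge4$. The class $\mathcal A=\mathcal A(n,\tau,\lambda,M)$ consists of the amplitudes which satisfy the following three conditions.

**(A1) Factorization.** $A(f,t)=a(t)^Tb(f)$, where $a$ and $b$ take values in complex $\ell^2$, $b$ is periodic and continuously differentiable, and

$$|a|\le M,\qquad |b|\le M,\qquad |a(t)-a(t')|\le M|t-t'|/\tau,\qquad |b'|\le M/\lambda .$$

**(A2) Aperiodicity.** Expand $a(t)=\sum_{-n/2<j\le n/2}a_je(jt/n)$ and $b(f)b(f)^*=\sum_k\Gamma_ke(-kf)$. For every interval $I$ of $|I|$ consecutive integers,

$$\sum_{j\in I\setminus\{0\}}\Big(1+\frac{j^2}{J^2}\Big)|a_j|^2\le M\Big(\frac{|I|}J+\frac1{\sqrt J}\Big),\qquad
\sum_{k\in I\setminus\{0\}}\Big(1+\frac{k^2}{K^2}\Big)|\Gamma_k|^2\le M\Big(\frac{|I|}K+\frac1{\sqrt K}\Big).$$

**(A3) Modulation depth.** Let $m(f)=\langle A(f,\cdot)\rangle$, $w=A/m$ and $\rho(t)=\int w\,df$, which is real. Then $|A|$, $|m|$ and $\rho$ are at least $1/M$, and

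$$\eta\equiv\Big\langle\frac1{2\rho}\int|w|^2df\Big\rangle\le1-\frac1M .$$

Condition A1 says that $x_t$ is a time-varying combination of filtered versions of one white noise. Condition A2 says that the fluctuations of the factors are spread over the available harmonics. Its square-root terms allow for the sampling fluctuations of a cumulative periodogram.

Condition A3 is a quantitative relative of Priestley's requirement that the Fourier transform of $A(f,\cdot)$ peak at zero. Suppose that the root mean square depth of modulation is below one: $\int|w-1|^2df\le\kappa^2<1$ for all $t$. Then $|\rho-1|\le\kappa$ and $\int|w|^2df\le2\rho-(1-\kappa^2)$. The conditions on $\rho$ and $\eta$ therefore hold when $M\ge2/(1-\kappa)$.

As an example, take Riedel's product model $\theta(f,t)=u(t)^Tv(f)$, with $A=e^{\theta/2}$. Here $u$ and $v$ are bounded real vector functions with derivatives of order $1/\tau$ and $1/\lambda$, and $v$ is even. Condition A1 holds with

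$$a=\bigoplus_{p\ge0}\frac{u^{\otimes p}}{\sqrt{2^pp!}},\qquad b=\bigoplus_{p\ge0}\frac{v^{\otimes p}}{\sqrt{2^pp!}} .$$

Suppose that $u$ and $v$ are random, with marginal laws which do not depend on $t$ or $f$, and with dependence ranges $\tau$ in $t$ and $\lambda$ in $|f|$. By Appendix A, condition A2 then holds with probability $1-O(1/M)$. Condition A3 holds for large $M$ if, for instance, $\theta$ varies in time by at most a fixed amount below $2\ln2$ at each frequency.

The minimax expected loss is

$$\mathcal R=\inf_{\hat\theta}\ \sup_{A\in\mathcal A}\ \mathrm E\|\hat\theta-\theta\|^2 .$$

Throughout, $n\ge128$, and $c$ and $C$ denote positive constants which depend only on $M$.

**Theorem 1.** *If $\tau\lambda\le1$, then*

$$c\sqrt\varepsilon\le\mathcal R\le C\sqrt\varepsilon . \tag{2.2}$$

*If $\tau\lambda\ge1$, then*

$$c\,(\tau\lambda)^{-2}\le\mathcal R\le C\,(\tau\lambda)^{-1/2}. \tag{2.3}$$

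*In each of the two cases, the upper bound is attained by an estimate which uses only the data and $M$. Consequently, for fixed $M$ and any sequence of $(n,\tau,\lambda)$,*

$$\mathcal R\to0\quad\Longleftrightarrow\quad \tau\to\infty,\quad n\lambda\to\infty\quad\text{and}\quad|\ln\tau\lambda|\to\infty .$$

The last assertion follows from Eqs. 2.2–2.3, since $\tau$ and $n\lambda$ are both at least $\tau\lambda$. For example, if $\tau=n^{1/3}$ and $\lambda=n^{-2/3}$, a spectrum with $n^{4/3}$ cells is recovered from $n$ observations with loss of order $n^{-1/6}$. Consistency persists for $\tau=\ln n$ and $\lambda=(\ln n)/n$, where there are $n^2/\ln^2n$ cells.

The term $\tau\lambda$ in $\varepsilon$ measures the ambiguity in the definition of the spectrum.

**Theorem 2.** *Let $\tau\lambda\le1$. If two amplitudes in $\mathcal A$ generate the same covariance, their log-spectra satisfy $\|\theta_1-\theta_2\|^2\le C\sqrt\varepsilon$. If $\varepsilon=\tau\lambda$, there is such a pair with $\|\theta_1-\theta_2\|^2\ge c\sqrt{\tau\lambda}$.*

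The traditional estimates do obey an uncertainty principle on the same class.

**Theorem 3.** *Let $\tau\lambda\le1$. In the following estimates, all coefficients may depend on $(f,t)$ and on $(n,\tau,\lambda)$, but not on the data.*

*(a) If $\hat S=S_0+x^TQx$ with $Q$ real and symmetric, then $\sup_{\mathcal A}\mathrm E\|\hat S-S\|^2\ge c$.*

*(b) If $\hat\theta=\theta_0+\sum_p\mu_p\ln|\nu_p^*x|^2$, with nonzero $\nu_p\in\mathbb C^n$ and $\sum_p|\mu_p|\le L$, then $\sup_{\mathcal A}\mathrm E\|\hat\theta-\theta\|^2\ge c-CL^2\tau\lambda$.*

## III. Bias and Fluctuation of the Rihaczek Distribution

The covariance matrix of the record is

$$\Sigma_{tt'}=a(t)^T\,\Gamma_{t-t'}\,\overline{a(t')} .$$

Its operator norm is at most $M^4$, because for $z\in\mathbb R^n$,

$$z^T\Sigma z=\int\Big|b(f)^T\sum_tz_ta(t)e(ft)\Big|^2df\le M^4|z|^2 .$$

By A1 and Parseval's identity,

$$\sum_k(1+k^2/K^2)\,|\Gamma_k|^2\le C . \tag{3.1}$$

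Our point estimate is the Rihaczek distribution of the whole record,

$$Y(f,t)=x_t\sum_{t'=0}^{n-1}x_{t'}\,e(-f(t-t')).$$

Its expectation is

$$\mathrm EY(f,t)=\sum_{k:\ 0\le t-k<n}a(t)^T\Gamma_k\,\overline{a(t-k)}\,e(-kf). \tag{3.2}$$

Extend $a$ with period $n$, and let $Y^\circ$ be the same sum over all $k$. The lag $k$ is missing from Eq. 3.2 for at most $|k|$ values of $t$. Hence

$$\|\mathrm EY-Y^\circ\|^2\le M^4\sum_k\frac{|k|}n|\Gamma_k|^2\le\frac{CK}n . \tag{3.3}$$

Separating $a(t-k)$ into its mean, $a_0$, and its fluctuation gives $Y^\circ=R+\Delta$, where

$$R=A\,\overline m+d(t),\qquad d(t)=\int A\,\overline{(A-m)}\,df, \tag{3.4}$$

$$\Delta=\sum_{k\ne0}a(t)^T\Gamma_k\,\overline{(a(t-k)-a_0)}\,e(-kf).$$

The function $d$ is real, since $A(-f,t)=\overline{A(f,t)}$. The first lemma bounds the interference term, $\Delta$.

**Lemma 1.** *If $s\le1$, then for all square integrable scalar functions $\alpha(t)$ and $\beta(f)$,*

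$$|(\Delta,\alpha\beta)|\le C\sqrt\varepsilon\,\|\alpha\|\,\|\beta\| .$$

*Proof.* Write $\beta=\sum_k\beta_ke(-kf)$, and define $T(\nu)=\sum_{k\neq0}\overline{\beta_k}\,\Gamma_k\,e(k\nu)$. By Eq. 3.1, this series and its derivative converge absolutely. We have

$$(\Delta,\alpha\beta)=\Big\langle\overline{\alpha(t)}\,a(t)^T\sum_{j\ne0}T(j/n)\,\overline{a_j}\,e(-jt/n)\Big\rangle .$$

The Cauchy–Schwarz inequality and Parseval's identity give

$$|(\Delta,\alpha\beta)|^2\le M^2\|\alpha\|^2X,\qquad X=\sum_{j\ne0}|a_j|^2\,|T(j/n)|^2 .$$

Partition the real line into intervals $U$ of length $\lambda$. Each contains at most $2n\lambda$ of the points $j/n$. Since $\tau\lambda\le1$, the weight $1+\tau^2\nu^2$ varies by at most a factor of three on $U$. Thus A2 implies that, for every $\nu\in U$,

$$\sum_{j\ne0,\ j/n\in U}|a_j|^2\le\frac{C(s+J^{-1/2})}{1+\tau^2\nu^2}.$$

Also, $\sup_U|T|^2\le(2/\lambda)\int_U(|T|^2+\lambda^2|T'|^2)\,d\nu$. Summing over $U$ yields

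$$X\le\frac{C(s+J^{-1/2})}\lambda\int_{\mathbb R}\frac{|T|^2+\lambda^2|T'|^2}{1+\tau^2\nu^2}\,d\nu . \tag{3.5}$$

Let $\gamma_k=(1+k^2/K^2)^{1/2}|\Gamma_k|$ for $k\ne0$, and $\gamma_0=0$. We expand the squares and use

$$\int_{\mathbb R}\frac{e(k\nu)}{1+\tau^2\nu^2}\,d\nu=\frac\pi\tau e^{-2\pi|k|/\tau}.$$

The integral in Eq. 3.5 is then at most

$$\frac C\tau\sum_{k,k'}|\beta_k||\beta_{k'}|\gamma_k\gamma_{k'}e^{-2\pi|k-k'|/\tau}
\le\frac C\tau\|\beta\|^2\sup_k\sum_{k'}\gamma_{k'}^2e^{-2\pi|k-k'|/\tau}.$$

Here we used $2|\beta_k||\beta_{k'}|\gamma_k\gamma_{k'}\le|\beta_k|^2\gamma_{k'}^2+|\beta_{k'}|^2\gamma_k^2$. Applying A2 to blocks of $\lceil\tau\rceil$ lags bounds the supremum by $C(s+K^{-1/2})$. Finally, $sJ=n\lambda$ and $sK=\tau$, so

$$X\le\frac Cs\big(s+J^{-1/2}\big)\big(s+K^{-1/2}\big)\|\beta\|^2
=C\Big(\sqrt s+\frac1{\sqrt{n\lambda}}\Big)\Big(\sqrt s+\frac1{\sqrt\tau}\Big)\|\beta\|^2\le4C\varepsilon\|\beta\|^2 .\qquad\blacksquare$$

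We now define the sets onto which $Y$ will be projected. Let $\mathcal K(J',K')$ be the $L^2$ closure of the set of functions $\alpha(t)^T\beta(f)$, where $\alpha$ and $\beta$ are $\ell^2$-valued, are bounded by $M_1$, and have Lipschitz constants $M_1J'/n$ and $M_1K'$. This set is convex: a convex combination is represented by direct sums of the factors, multiplied by the square roots of the weights. Since

$$R=(a,d)^T(\overline m\,b,1),\qquad S=(a\otimes\overline a)^T(b\otimes\overline b),$$

we can fix $M_1=M_1(M)$ so that $R$ and $S$ belong to $\mathcal K(J,K)$.

We use two standard inequalities. The Hanson–Wright inequality (Rudelson & Vershynin (2013)) states that, for a standard Gaussian vector $\xi$ and a real matrix $Q$,

$$\mathrm P\big\{|\xi^TQ\xi-\operatorname{tr}Q|>C(|Q|\sqrt y+\|Q\|_{op}\,y)\big\}\le2e^{-y}.$$

Grothendieck's inequality (see Pisier (2012)) states that, for a finite matrix $(z_{jk})$ and vectors $\alpha_j,\beta_k$ in the unit ball of $\ell^2$,

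$$\Big|\sum z_{jk}\,\alpha_j^T\beta_k\Big|\le C\max_{\sigma_j,\sigma'_k=\pm1}\Big|\sum z_{jk}\,\sigma_j\sigma'_k\Big| .$$

Both constants are absolute. Complex entries are handled by separating real and imaginary parts.

**Lemma 2.** *There are a constant $C_1=C_1(M)$ and a random variable $\zeta\ge0$, with $\mathrm E\zeta\le Cn^{-1/2}$, such that simultaneously for all $J',K'\in\{1,2,4,\dots\}$,*

$$\sup_{\Phi\in\mathcal K(J',K')}|(Y-\mathrm EY,\Phi)|\le C_1\sqrt{(J'+K')/n}+\zeta .$$

*Proof.* Divide $[0,n)$ into $2^p$ equal cells and the frequency circle into $2^q$ equal cells, and put $N=2^p+2^q$. Let $V_{pq}$ be the maximum of $|(Y-\mathrm EY,\alpha\beta)|$ over $\pm1$-valued functions $\alpha$ and $\beta$ which are constant on the cells. There are at most $2^N$ such pairs.

For each pair, $(Y,\alpha\beta)=x^TQx/n$, where $Q$ is the product of a diagonal matrix and a Toeplitz matrix, both of operator norm at most one. Apply the Hanson–Wright inequality with $y=2N+u$, and sum over the pairs and over $p,q\ge0$. With probability at least $1-Ce^{-u}$,

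$$V_{pq}\le C\Big(\sqrt{\frac{2N+u}n}+\frac{2N+u}n\Big)\quad\text{for all }p,q .$$

When $N>n$, we use instead $V_{pq}\le(|x|^2+\mathrm E|x|^2)/n\le V_{00}+2M^4$. Integrating the tail in $u$ shows that

$$V_{pq}\le C\sqrt{(2^p+2^q)/n}+\zeta_0\quad\text{for all }p,q,\qquad \mathrm E\zeta_0\le Cn^{-1/2}.$$

Now let $J'=2^{p_0}$ and $K'=2^{q_0}$, and let $\Phi=\alpha^T\beta$ have factors as in the definition of $\mathcal K(J',K')$. Successive differences of cell averages give $\alpha=\sum_{p\ge p_0}\alpha^{(p)}$, where $\alpha^{(p)}$ is constant on the cells of level $p$ and $|\alpha^{(p)}|\le C2^{p_0-p}$. We decompose $\beta$ in the same way. By Grothendieck's inequality,

$$|(Y-\mathrm EY,\Phi)|\le C\sum_{p\ge p_0}\sum_{q\ge q_0}2^{p_0-p}\,2^{q_0-q}\,V_{pq}\le C_1\sqrt{(J'+K')/n}+C\zeta_0 .$$

The bound passes to the closure. $\blacksquare$

## IV. A Data-based Estimate in Three Stages

The first stage selects the scales and estimates $R$. The second estimates the single number $\langle d\rangle$. The third solves Eq. 3.4 for the spectrum. We denote by $[z]$ the point of the interval $[M^{-2},M^4]$ which is nearest to $z$. Both $S$ and $|m|^2$ take values in this interval.

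### Stage 1: projection and scale selection

Let $\hat R$ be the function $\Phi$ which minimizes

$$\|Y-\Phi\|^2+2C_1\sqrt{(J'+K')/n}, \tag{4.1}$$

over all powers of two $J',K'\le2n$ and all $\Phi\in\mathcal K(J',K')$. For each pair of scales this is a projection onto a closed convex set. Ties are broken by a fixed rule. Note that $|\hat R|\le M_1^2$.

Let $F\in\mathcal K(J,K)$. We compare the minimum in Eq. 4.1 with the value at $F$, rounding $J$ and $K$ up to powers of two. If $\hat J$ and $\hat K$ are the selected scales, then

$$\|\hat R-F\|^2\le2\operatorname{Re}(Y-F,\hat R-F)+C\sqrt{(J+K)/n}-2C_1\sqrt{(\hat J+\hat K)/n}.$$

Write $Y-F=(Y-\mathrm EY)+(\mathrm EY-F)$, and apply Lemma 2 to $\hat R$ and to $F$. The terms containing $\hat J$ and $\hat K$ cancel, and we obtain

$$\mathrm E\|\hat R-F\|^2\le C\sqrt{\frac1\tau+\frac1{n\lambda}}+4\sup_\Phi|(\mathrm EY-F,\Phi)| . \tag{4.2}$$

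The supremum is over all $\Phi=\alpha^T\beta$ with $|\alpha|,|\beta|\le M_1$.

When $s\ge1$, take $F=S$. Equations 3.1–3.2 and the Lipschitz bound on $a$ give

$$\|\mathrm EY-S\|^2\le C\sum_k\Big(\frac{k^2}{\tau^2}+\frac{|k|}n\Big)|\Gamma_k|^2\le\frac Cs .$$

Thus $\hat\theta=\ln[\hat R]$ attains the upper bound in Eq. 2.3.

For the rest of this section, $s\le1$ and $F=R$. We apply Lemma 1 to each coordinate of $\alpha^T\beta$, and use $\sum_\ell\|\alpha_\ell\|\|\beta_\ell\|\le M_1^2$. Together with Eq. 3.3, this bounds the supremum in Eq. 4.2 by $C\sqrt\varepsilon$. Setting $\varrho=\|\hat R-R\|+1/n$, we have

$$\mathrm E\varrho^2\le C\sqrt\varepsilon . \tag{4.3}$$

It remains to construct $\hat\theta$ with $\|\hat\theta-\theta\|\le C\varrho$. This part of the argument is deterministic.

### Stage 2: the mean of $d$

Let $\mathcal C$ be the set of pairs $(P,z)$, with $P(f,t)$ square integrable and $z(t)$ real, such that $\langle P\rangle$ is real and at least $M^{-2}$, and

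$$\int\frac{|P|^2}{\langle P\rangle}\,df\le\operatorname{Re}\int(P+z)\,df\qquad\text{for every }t. \tag{4.4}$$

This set is convex. It contains the true pair $(A\overline m,d)$, for which $\langle A\overline m\rangle=|m|^2$ and Eq. 4.4 is an equality.

We claim that there is a constant $C_2=C_2(M)$ such that every $(P,z)\in\mathcal C$ satisfies

$$\langle z-d\rangle\ge-C_2\|P+z-R\| . \tag{4.5}$$

In particular, the true pair has the smallest value of $\langle z\rangle$ among all decompositions $R=P+z$ in $\mathcal C$.

To prove Eq. 4.5, we use the inequality

$$\frac{|P|^2}{\langle P\rangle}\ge2\operatorname{Re}(\overline wP)-|w|^2\langle P\rangle ,$$

which is an equality at $P=A\overline m$. Insert it in Eq. 4.4, and subtract the identity for the true pair. With $D=P+z-R$ and $y=z-d$, the result is

$$\operatorname{Re}\int D\,df\ge\int\Big(2\operatorname{Re}\big(\overline w(D-y)\big)-|w|^2\big(\langle D\rangle-\langle y\rangle\big)\Big)df .$$

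Since $|w|\le M^3$, it follows that

$$2\rho(t)\,y(t)\ge\langle y\rangle\int|w|^2df-C\int\big(|D|+|\langle D\rangle|\big)df .$$

Dividing by $2\rho(t)$ and averaging over $t$ gives $(1-\eta)\langle y\rangle\ge-C\|D\|$. By A3, $1-\eta\ge1/M$, which proves Eq. 4.5.

We now choose $(\hat P,\hat z)\in\mathcal C$ to minimize, to within $1/n$, the convex function

$$\langle z\rangle+2C_2\|P+z-\hat R\| . \tag{4.6}$$

The choice is made measurable by restricting it to a fixed countable dense subset of $\mathcal C$. Let $D=\hat P+\hat z-R$. Comparison with the true pair and the triangle inequality give

$$\langle\hat z-d\rangle+2C_2\|D\|\le4C_2\|\hat R-R\|+1/n .$$

Combining this with Eq. 4.5 shows first that $\|D\|\le C\varrho$, and then that

$$|\langle\hat z\rangle-\langle d\rangle|\le C\varrho . \tag{4.7}$$

### Stage 3: the spectrum

Let $G=|m|^2=\langle R\rangle-\langle d\rangle$, and let $\hat G=[\langle\hat R\rangle-\langle\hat z\rangle]$. By Eq. 4.7, $\|\hat G-G\|\le C\varrho$. Equation 3.4 implies

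$$S=\frac{|R-d|^2}G,\qquad\int S\,df=\int R\,df .$$

Hence $d(t)$ solves the quadratic equation $Q_2d^2-2Q_1d+Q_0=0$, where

$$Q_2=\int\frac{df}G,\qquad Q_1=\operatorname{Re}\int\frac RG\,df,\qquad Q_0=\int\frac{|R|^2}G\,df-\operatorname{Re}\int R\,df .$$

We have $Q_1-Q_2d=\rho$, and therefore $Q_1^2-Q_0Q_2=\rho^2$. Since $\rho>0$, the correct root is

$$d=\frac{Q_1-\sqrt{(Q_1^2-Q_0Q_2)_+}}{Q_2}. \tag{4.8}$$

Define $\hat d$ by substituting $\hat R$ and $\hat G$ into Eq. 4.8. The final estimate is

$$\hat\theta=\ln\Big[\,|\hat R-\hat d|^2/\hat G\,\Big]. \tag{4.9}$$

The functions $R$ and $\hat R$ are bounded, and $G$ and $\hat G$ are bounded above and below. Thus the substitution changes each of $Q_0,Q_1,Q_2$ by at most $C\varrho$ in norm. Moreover,

$$|\sqrt{y_+}-\rho|\le|y-\rho^2|/\rho\le M|y-\rho^2|\qquad\text{for all real }y .$$

It follows that $\hat d$ is bounded and $\|\hat d-d\|\le C\varrho$, and then that $\|\hat\theta-\theta\|\le C\varrho$. With Eq. 4.3, this proves the upper bound in Eq. 2.2.

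If two amplitudes generate the same covariance, $\hat\theta$ has the same law under both. The triangle inequality then gives the first assertion of Theorem 2.

## V. Lower Bounds on the Expected Loss

All the lower bounds come from one family of random perturbations of white noise. On $\mathcal A$, the distances $\|S_1-S_2\|$ and $\|\theta_1-\theta_2\|$ are comparable. Also, any $\hat\theta$ yields an estimate $\hat S=[e^{\hat\theta}]$ with $\|\hat S-S\|\le M^4\|\hat\theta-\theta\|$. For Theorems 1 and 2 it therefore suffices to work with $S$. The size of the perturbation will be a small number $\delta$, and the constants do not depend on $\delta$ until it is fixed.

### A) Random amplitudes

Let the variables $\sigma_\nu$ be independent, with density $\cos^2(\pi\sigma/2)$ on $[-1,1]$ and variance $\varsigma^2$. The negative logarithm of this density has second derivative greater than one. By the variance inequality of Brascamp & Lieb (1976), every Lipschitz function $F$ of these variables satisfies

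$$\operatorname{Var}F\le\mathrm E|\nabla F|^2 . \tag{5.1}$$

For $N$ divisible by four, a *random polynomial of length $N$* is $g(y)=\sum_{k=1}^{N-1}g_ke(-ky)$, where

$$g_k=\frac{\chi_k}N\sum_{\nu=0}^{N-1}\sigma_\nu\Big(\cos\frac{2\pi\nu k}N+\sin\frac{2\pi\nu k}N\Big),\qquad\chi_k=1-\Big|\frac{2k}N-1\Big| .$$

The $N\times N$ matrix with the entries in parentheses is $\sqrt N$ times an orthogonal matrix. Thus the $g_k$ are real and uncorrelated, with variance $\varsigma^2\chi_k^2/N$. The linear map $\sigma\mapsto(g_k)$ has norm at most $N^{-1/2}$, and so $\sum g_k^2\le1$.

The modulus of $\sum_k\chi_ke(-ky)$ is a Fejér kernel, whose average over any $N$ equally spaced points of the circle is one. Hence $|g|\le\sqrt2$. By Bernstein's inequality, the polynomial $g^{[p]}$ with coefficients $(k/N)^pg_k$ also satisfies $|g^{[p]}|\le\sqrt2$, for every integer $p\ge0$.

Let $r$ be a positive integer with $r^2\le\min(J,K)$. For $\ell=1,\dots,r$, take independent random polynomials $g_\ell$ of length $N_T$ and $h_\ell$ of length $N_F$. For all integers $t$, define

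$$u_\ell(t)=\sum_jg_{\ell j}\cos\frac{2\pi(j_\ell+j)t}n,\qquad v_\ell(f)=e(-k_\ell f)\,h_\ell(f),\qquad B(f,t)=\frac1r\sum_\ell u_\ell(t)v_\ell(f). \tag{5.2}$$

To specify the lengths and offsets, put $N(y)=4\lceil y/32\rceil$. For $y\ge1$, we have $y/8\le N(y)\le\min(4y,\,y/8+4)$. We use two arrangements of the time factors:

- *stacked*: $N_T=N(J/r)$ and $j_\ell=(\ell-1)N_T$;
- *overlaid*: $N_T=N(J)$ and $j_\ell=0$.

The frequency factors are stacked or overlaid in the same way, with $K,N_F,k_\ell$ in place of $J,N_T,j_\ell$. In every case $0<k_\ell+k<4K$. Since $J/8+4r\le n/2$ for $n\ge128$, we also have $0<j_\ell+j<\min(4J,n/2)$. Stacked factors are mutually orthogonal.

We identify an amplitude $\sum_kH(t,k)e(-kf)$ with the filter $\xi\mapsto\sum_kH(t,k)\xi_{t-k}$ on $\ell^2(\mathbb Z)$. The filter $B$ is real and has norm at most two. Its transpose has the amplitude

$$B^\dagger(f,t)=\frac1r\sum_{\ell,k}u_\ell(t+k_\ell+k)\,h_{\ell k}\,e((k_\ell+k)f). \tag{5.3}$$

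We set $W=B-B^\dagger$ and $\omega=N_TN_F/n$.

**Lemma 3.** *For small $\delta>0$, both amplitudes $1\pm\delta B$ belong to $\mathcal A$ with probability at least $1-C\delta$. If $\omega\le2$, the same is true of $1\pm\delta W$.*

*Proof.* We first show that each of the perturbations $\pm B$ and $\pm W$ has the form

$$\frac1r\sum_{\ell,\mu}c_\mu\,u_{\ell\mu}(t)\,v_{\ell\mu}(f),\qquad c_\mu\ge0,\quad\sum_\mu c_\mu\le C,\quad|u_{\ell\mu}|,|v_{\ell\mu}|\le\sqrt2 . \tag{5.4}$$

Here $v_{\ell\mu}=\sum_k\psi_{\ell\mu k}h_{\ell k}\,e(\pm(k_\ell+k)f)$, with nonrandom $|\psi_{\ell\mu k}|\le1$ and a sign which depends only on $\mu$. The functions $u_{\ell\mu}$ have the same form in terms of $g_{\ell j}$, $j_\ell+j$ and $t/n$.

For $B$, split the cosine in Eq. 5.2 into two exponentials. For $B^\dagger$, do the same, and expand $e(\mp jk/n)$ in its Taylor series. The first exponential contributes to the $\ell$th term of Eq. 5.3 the sum

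$$\frac12\sum_{p\ge0}\frac{(-2\pi i\omega)^p}{p!}\ e\Big(-\frac{j_\ell(t+k_\ell)}n\Big)\,g_\ell^{[p]}\Big(\frac{t+k_\ell}n\Big)\cdot e(k_\ell f)\,h_\ell^{[p]}\Big(\frac{j_\ell}n-f\Big).$$

The second contributes the same expression with $(n,\omega)$ replaced by $(-n,-\omega)$. Since $\omega\le2$, this gives Eq. 5.4, after constant phases are absorbed in the factors.

Let $a$ have the coordinates $1$ and $\sqrt{\delta c_\mu/r}\,u_{\ell\mu}$, and let $b$ have the coordinates $1$ and $\sqrt{\delta c_\mu/r}\,v_{\ell\mu}$. For small $\delta$, Bernstein's inequality gives A1. Since $m=1$ and $|A-1|\le C\delta$, A3 also holds.

For A2, we claim that

$$\mathrm E|a_j|^2\le C\delta/J,\qquad\mathrm E|\Gamma_k|^2\le C\delta/K\qquad(j,k\ne0). \tag{5.5}$$

A given harmonic occurs for at most one $\ell$ when the factors are stacked, and for at most $r$ values of $\ell$ when they are overlaid. This proves Eq. 5.5 for $a_j$, and for the first row and column of $\Gamma_k$.

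Each other entry of $\Gamma_k$ is $\delta\sqrt{c_\mu c_{\mu'}}/r$ times a Fourier coefficient of $v_{\ell\mu}\overline{v_{\ell'\mu'}}$. That coefficient is a sum of at most $N_F$ products $h_{\ell q}h_{\ell'q'}$, with weights of modulus at most one. It is therefore a quadratic form in $\sigma$ whose matrix has squared Frobenius norm at most $1/N_F$, so its variance is at most $C/N_F$. For $k\ne0$, at most one of the products is a square, so its mean has modulus at most $1/N_F$. For given $k,\mu,\mu'$, at most $2r$ pairs $(\ell,\ell')$ contribute in the stacked case, and at most $r^2$ in the overlaid case. Summing proves Eq. 5.5.

For a set $I$ of lags, let $X_I=(\sum_{k\in I\setminus\{0\}}|\Gamma_k|^2)^{1/2}$. The map $\sigma\mapsto b\in L^2$ has Lipschitz constant at most $C\sqrt{\delta/K}$. Since $b$ is bounded, the same bound holds for $bb^*$, and hence for $X_I$. By Eq. 5.1, $\operatorname{Var}X_I\le C\delta/K$.

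We have $\Gamma_k=0$ for $|k|>8K$. Cover the remaining lags by $O(\sqrt K)$ consecutive blocks of $\lceil\sqrt K\rceil$ integers. Over these blocks,

$$\mathrm E\max_IX_I^2\le2\max_I\mathrm EX_I^2+2\sum_I\operatorname{Var}X_I\le C\delta K^{-1/2}.$$

An interval of $L$ integers meets at most $L/\sqrt K+2$ blocks, and $1+k^2/K^2\le65$ for $|k|\le8K$. By Markov's inequality, the second half of A2 fails with probability at most $C\delta$. The same argument applies to $a$, for which the Lipschitz constant is at most $C\sqrt{\delta/J}$. $\blacksquare$

In parts B and C, we take $r=\lfloor\varepsilon^{-1/2}\rfloor$ when $s\le1$, and $r=1$ when $s\ge1$. The first choice is allowed because $s\le1$ implies $r^2\le\min(\tau,n\lambda)\le\min(K,J)$.

### B) The terms $1/\tau$ and $1/(n\lambda)$

Let $s\le1$. If $\varepsilon=1/\tau$, we overlay the time factors and stack the frequency factors. If $\varepsilon=1/(n\lambda)$, we do the reverse. In either case the overlaid polynomials have length $N\ge n\varepsilon/8$, so that $r^2N\ge n/32$.

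Take $A=1+\delta B$. Write $B=\sum_\nu\sigma_\nu B_\nu$, where the sum is over the $rN$ variables of the overlaid factors. The $B_\nu$ depend only on the variables of the stacked factors. Orthogonality of the stacked factors gives

$$\Big\|\sum_\nu z_\nu B_\nu\Big\|^2\le\frac{|z|^2}{r^2N},\qquad\|B\|^2\le\frac1r,\qquad
\mathrm E\|\operatorname{Re}B\|^2=\tfrac12\mathrm E\|B\|^2\ge\frac cr , \tag{5.6}$$

for all real $z$. The equality holds because $B$ contains only positive lags. In particular, $S$ always lies in a ball $\|S-1\|^2\le C\delta^2/r$. By projection, we may assume that $\hat S$ lies in the same ball.

We follow the proof of the van Trees inequality (Gill & Levit (1995)). Let $\Psi_\nu$ be the derivative in $\sigma_\nu$ of the logarithm of the joint density of $(\sigma,x)$. The prior contributes $\pi^2$ to $\mathrm E\Psi_\nu^2$. The data contribute $\frac12\mathrm E|\Sigma^{-1/2}(\partial_\nu\Sigma)\Sigma^{-1/2}|^2$. For small $\delta$, we have $\Sigma\ge I/2$ and

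$$|\partial_\nu\Sigma|^2\le Cn\delta^2\|B_\nu\|^2\le C .$$

Hence $\mathrm E\Psi_\nu^2\le C$.

The prior density vanishes at $\pm1$, so integration by parts in $\sigma_\nu$ gives

$$\mathrm E\big[(\hat S-S,\operatorname{Re}B_\nu)\,\Psi_\nu\big]=\mathrm E(\partial_\nu S,\operatorname{Re}B_\nu)=2\delta\,\mathrm E\|\operatorname{Re}B_\nu\|^2 .$$

The remaining part of $\partial_\nu S$, namely $2\delta^2\operatorname{Re}(\overline BB_\nu)$, has conditional mean zero given the stacked factors. We sum over $\nu$, and use $\varsigma^2\sum_\nu\mathrm E\|\operatorname{Re}B_\nu\|^2=\mathrm E\|\operatorname{Re}B\|^2$. The Cauchy–Schwarz inequality and Eq. 5.6 give

$$\Big(\frac{c\delta}r\Big)^2\le\mathrm E\|\hat S-S\|^2\ \mathrm E\Big\|\sum_\nu\Psi_\nu\operatorname{Re}B_\nu\Big\|^2\le\frac Cr\,\mathrm E\|\hat S-S\|^2 .$$

Thus the average loss is at least $c\delta^2/r$. By Lemma 3, amplitudes outside $\mathcal A$ contribute at most $C\delta^3/r$. Fixing a small $\delta$, we obtain $\mathcal R\ge c/r\ge c\sqrt\varepsilon$.

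### C) The term $\tau\lambda$

Suppose that $\varepsilon=s\le1$, or that $s\ge1$. We stack both sets of factors. The product $(J/r)(K/r)$ lies in $[n,4n]$ in the first case, and equals $n/s$ in the second. The bounds on $N(y)$ give $N_TN_F\le n/16+n+16$, and hence

$$\tfrac1{64}\min(1,1/s)\le\omega\le2 .$$

Take $A_\pm=1\pm\delta W$. The filter $W$ is skew-symmetric, so

$$(I\pm\delta W)(I\pm\delta W)^T=I-\delta^2W^2 .$$

*The two amplitudes therefore generate exactly the same Gaussian process.* Their spectra differ by $S_+-S_-=4\delta\operatorname{Re}W$. From Eqs. 5.2–5.3 and Parseval's identity,

$$\|\operatorname{Re}W\|^2=\frac1{r^2}\sum_{\ell,j,k}g_{\ell j}^2\,h_{\ell k}^2\,\sin^2\frac{\pi(j_\ell+j)(k_\ell+k)}n . \tag{5.7}$$

This is always at most $C\omega^2/r$. Indeed, for $s\le1$ we have $\omega\ge1/64$, while for $s\ge1$ the offsets vanish and every angle is at most $\pi\omega$.

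For a lower bound, keep only the indices with $N_T/4<j\le3N_T/4$ and $N_F/4<k\le3N_F/4$. For these, $\mathrm Eg_{\ell j}^2h_{\ell k}^2\ge c/(N_TN_F)$. Group them in disjoint quadruples

$$\{j,\ j+N_T/4\}\times\{k,\ k+N_F/4\}.$$

The alternating sum of the four angles in a quadruple is $\pi\omega/16$. Since $|\sin|$ is subadditive, one of the four sines has modulus at least $\frac14\sin(\pi\omega/16)\ge\omega/32$. The expectation of Eq. 5.7 is therefore at least $c\omega^2/r$.

By Lemma 3, the event that $A_+$ or $A_-$ lies outside $\mathcal A$ contributes at most $C\delta\omega^2/r$ to this expectation. Fixing a small $\delta$, we find a realization with $A_\pm\in\mathcal A$ and

$$\|S_+-S_-\|^2\ge c\,\omega^2/r .$$

The right side is at least $c\sqrt s$ in the first case, and at least $cs^{-2}$ in the second. Since the two laws coincide, every estimate has expected loss at least $\frac14\|S_+-S_-\|^2$ at one of the two amplitudes. This completes the proofs of Theorems 1 and 2.

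### D) Quadratic estimates and smoothed log-spectrograms

To prove Theorem 3, take $r=1$ and $A_\pm=1\pm\delta B$, with $\delta$ small and fixed. Let $\Sigma_\pm\ge I/2$ be the covariances, and let $\mathrm E_\pm$ denote expectation over the data. Here $\mathrm E$ denotes expectation over $\sigma$.

We have $S_+-S_-=4\delta\operatorname{Re}B$, with $\|B\|\le1$ and $\mathrm E\|\operatorname{Re}B\|^2\ge c$. By Lemma 3,

$$\mathrm E\big[\|S_+-S_-\|^2\,\mathbf 1\{A_\pm\in\mathcal A\}\big]\ge c , \tag{5.8}$$

and the same holds for $\theta_+-\theta_-$.

The matrix $\Sigma_+-\Sigma_-$ is the restriction of $2\delta(B+B^T)$ to the record. For any real symmetric $Q$,

$$\operatorname{tr}Q(\Sigma_+-\Sigma_-)=4\delta\sum_{j,k}g_jh_k\sum_{t=k}^{n-1}Q_{t,t-k}\cos\frac{2\pi jt}n .$$

The products $g_jh_k$ are centered and uncorrelated, with variance at most $C/(JK)$. Bessel's inequality gives

$$\mathrm E\big(\operatorname{tr}Q(\Sigma_+-\Sigma_-)\big)^2\le\frac{Cn}{JK}|Q|^2=Cs|Q|^2 . \tag{5.9}$$

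Let $\mathcal L$ be the maximal expected loss of the estimate in part (a). Its variance at $(f,t)$ is at least $|Q|^2/2$, so $\langle\int|Q|^2df\rangle\le2\mathcal L$. When $A_\pm\in\mathcal A$,

$$\|S_+-S_-\|^2\le6\mathcal L+3\|\mathrm E_+\hat S-\mathrm E_-\hat S\|^2 . \tag{5.10}$$

Equations 5.8–5.10 give $c\le C(1+s)\mathcal L$, which proves part (a).

For part (b), fix a vector $\nu$, and let $V$ be the real span of its real and imaginary parts. Let $\kappa$ be the operator norm of the compression of $\Sigma_+-\Sigma_-$ to $V$. Since $\dim V\le2$, Eq. 5.9 gives $\mathrm E\kappa^2\le Cs$. As quadratic forms on $V$, we have $\Sigma_\pm\le(1+2\kappa)\Sigma_\mp$.

The variable $|\nu^*x|^2$ is distributed as a weighted sum of two independent $\chi_1^2$ variables. The weights are the eigenvalues of the covariance of the real and imaginary parts of $\nu^*x$. By monotonicity of eigenvalues,

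$$\big|\mathrm E_+\ln|\nu^*x|^2-\mathrm E_-\ln|\nu^*x|^2\big|\le\ln(1+2\kappa)\le2\kappa .$$

Minkowski's inequality now gives $\mathrm E\|\mathrm E_+\hat\theta-\mathrm E_-\hat\theta\|^2\le CL^2s$. Equations 5.8 and 5.10, applied to $\theta$, prove part (b).

## VI. Discussion

The uncertainty principle limits the concentration of a single taper, and Theorem 3 shows that fixed averages of tapered estimates inherit this limit. On the class $\mathcal A$, the limit does not bind the record as a whole. The estimate of Eq. 4.9 uses the fact that the same frequency factors act at all times, and the same time factors at all frequencies. When $\tau\lambda\to0$, it needs only that $\tau$ be large compared with the sampling interval, and that $\lambda$ be large compared with the Rayleigh frequency, $1/n$.

*Remarks:*

*A) Role of aperiodicity.* Condition A2 cannot be omitted, even for positive amplitudes of rank two. Let $\tau\lambda\le1$ and $k=\lceil\tau\rceil$, and put

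$$A_\pm=1\pm\delta\cos(\pi t/k)\cos(2\pi kf).$$

For small $\delta$, these amplitudes satisfy A1 and A3. The perturbing filter is skew-symmetric, because $\cos(\pi t/k)$ changes sign under a shift by $k$. The two processes thus coincide, while their spectra remain a fixed distance apart.

*B) Non-Gaussian innovations.* The upper bounds use normality only through the Hanson–Wright inequality. They remain valid when the $\xi_t$ are independent, centered, of unit variance and uniformly sub-Gaussian. The constants then also depend on the sub-Gaussian norm.

*C) Limits of the results.* The loss is integrated over time and frequency, and we make no pointwise claim. Condition A2 describes a spectrum with one scale in each variable, and so it excludes an additional coarse trend. We do not know whether the bound on $\eta$ in A3 is necessary. The lower bounds in Theorem 1 use amplitudes of unbounded rank, so they do not apply to subclasses of fixed rank. For $\tau\lambda\gg1$, the bounds in Eq. 2.3 settle consistency but do not match. Finally, the convex programs of Section IV are posed in function spaces, and we have not analyzed their computational cost.

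## Appendix A: Aperiodicity of random factors

**Lemma 4.** *Let $a$ and $b$ be random, with $b(-f)=\overline{b(f)}$, and suppose that they always satisfy A1 with a constant $M_0$. Assume that:*

- *$\mathrm Ea(t)$ and $\mathrm E\,b(f)b(f)^*$ are constant;*
- *the restrictions of $a$ to any two sets of times at distance greater than $\tau$ are independent;*
- *the restrictions of $b$ to any two subsets of $[0,1/2]$ at distance greater than $\lambda$ are independent.*

*Then A2 holds with probability at least $1-C(M_0)/M$.*

*Proof.* In this proof, the constants depend only on $M_0$. Consider the bounded, centered function

$$z(f)=\big(bb^*-\mathrm E\,bb^*,\ \lambda(bb^*)'\big)=\sum_kz_ke(-kf).$$

For $k\ne0$, we have $|z_k|^2\ge(1+k^2/K^2)|\Gamma_k|^2$. Let $\phi(h)=\int z(f+h)\cdot\overline{z(f)}\,df$, where the dot denotes the sum of entrywise products.

Suppose that $2\lambda<|h|\le1/4$. Then $\mathrm E|\phi(h)|^2$ is an integral over $(f,f')$ of the expectation of a product of four factors. This expectation vanishes when $z(f)$ is independent of the other three. That is the case unless $f$ lies within $2\lambda$, modulo one, of $\pm f'$, $\pm(f'+h)$ or $-(f+h)$. The exceptional pairs have measure $O(\lambda)$, so $\mathrm E|\phi(h)|\le C\sqrt\lambda$.

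We now use van der Corput's averaging argument. Let $H=\lceil\sqrt K\rceil$, and let $h$ and $h'$ range uniformly over $[0,1/(4H)]$. For $0\le k-k_0<H$, the average of $e(-(k-k_0)h)$ has modulus at least $1/\sqrt2$. Parseval's identity, applied to the average of $z(\cdot+h)e(k_0h)$, gives

$$\sup_{k_0}\sum_{k=k_0}^{k_0+H-1}|z_k|^2\le2\,\operatorname{avg}_{h,h'}|\phi(h-h')| .$$

The fraction of pairs with $|h-h'|\le2\lambda$ is $O(H\lambda)$. The right side therefore has expectation at most $C(H\lambda+\sqrt\lambda)\le CK^{-1/2}$. By Markov's inequality, it is at most $MK^{-1/2}$ with probability at least $1-C/M$. Any interval $I$ is covered by at most $|I|/H+1$ blocks of $H$ integers, which proves the second half of A2.

For the first half, use

$$z(t)=\big(a(t)-\mathrm Ea,\ \tau(a(t+1)-a(t))\big),$$

with the second component set to zero at $t=n-1$. The same argument applies on the integers modulo $n$, with $H=\lceil\sqrt J\rceil$ and integer shifts in $[0,n/(4H)]$. The $j$th Fourier coefficient of the second component is $\tau(e(j/n)-1)a_j+O(1/J)$, and $\tau|e(j/n)-1|\ge4|j|/J$ for $|j|\le n/2$. The error adds at most $CH/J^2\le CJ^{-1/2}$ to the sum over a block, so the conclusion is unchanged. $\blacksquare$
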